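# As small as the best tree: competitive confidence sets for arbitrary multilabel distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal calibration turns any score on $K$ labels into a valid confidence set, but a poor score can make that set exponentially too large. We show how to learn, in polynomial time and from an arbitrary distribution, a single score that competes with all tree-structured scores on a given dictionary of features. The competing tree, its weights and its threshold function are unknown. Our sets exceed the competing sets in size by a factor of at most $\exp(O(K^{5/6}))$, allowing a margin of $O(K^{5/6})$ in the competitor's threshold and any fixed slack in its coverage. Maximum likelihood can lose a factor $\exp(\Omega(K))$, even with infinite data. For classifier chains in a given label order, we reduce the excess log-size to $\widetilde O(\sqrt h)$, where $h$ is the log-size that the chain certifies. The guarantees extend to every large subpopulation, including those the features do not reveal.

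## 1 Introduction

A confidence set in multilabel prediction should be both valid and small. Given features $x\in\mathcal X$, labels $y\in\mathcal Y=\{-1,1\}^K$ and a level $\alpha$, conformal inference [22] supplies validity. It calibrates the threshold in

$$C(x)=\{y\in\mathcal Y \mid s(x,y)\ge t(x)\}$$

so that $\mathbb P(Y\in C(X))\ge1-\alpha$ for any score $s$ and any distribution. The size of $C(x)$, which may be as large as $2^K$, is left to the score.

Cauchois, Gupta and Duchi [5] propose tree-structured scores, which capture interactions between labels and remain tractable. They select the tree by a heuristic modeled on the Chow–Liu algorithm [9]. This leaves a basic question: without assuming a model, can we efficiently find sets about as small as those of the best tree-structured score?

Exact likelihood maximization would not answer it. Let $K$ be even. With probability $0.9$, draw independent signs $\xi_1,\dots,\xi_{K/2}$ with mean $1/9$, and otherwise set them all to $-1$. Let the labels $Y_{2i-1}$ be independent uniform signs, and put $Y_{2i}=\xi_iY_{2i-1}$. Every pair of labels is then uniform. The maximum likelihood tree model is therefore uniform, and its only nonempty level set is $\mathcal Y$. Yet the tree-structured set

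$$\Big\{y \;\Big|\; \sum_i y_{2i-1}y_{2i}\ge K/20\Big\}$$

has probability tending to $0.9$ and, by Hoeffding's inequality, at most $2^Ke^{-K/400}$ elements.

The difficulty is that a confidence set may discard part of the population, and the right part to discard depends on the score. We avoid making this choice. The true conditional distribution $q$ satisfies, by Markov's inequality,

$$P\left(\log\frac{p(Y\mid X)}{q(Y\mid X)}>u\right)\le e^{-u}\tag{1}$$

for every model $p$. In coding theory this property is called competitive optimality [10]. We cannot learn the true distribution, but we can learn a $q$ that satisfies a weaker form of (1) against a whole class of competitors.

**Competitive scores in multilabel prediction.** Our main result, Theorem 2, gives a polynomial-time method for fitting a function $q\ge 0$ with $\sum_yq(y\mid x)\le1$. For every tree-structured score $s$ with bounded factors built from a given dictionary, the inequality

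$$-\log q(Y\mid X)\le\log\big|\{y\mid s(X,y)\ge s(X,Y)-\Delta\}\big|+\Delta,\qquad \Delta=O(K^{5/6}\eta^{-1/3}),\tag{2}$$

holds with probability at least $1-\eta$. The left side bounds the logarithm of the rank of $Y$ under $q$. The right side is essentially the logarithm of its rank under $s$. Scores and log-sizes both range over intervals of order $K$, so the loss per label vanishes as $K$ grows.

The method guesses a small fraction of the labels, uses them to predict all pairwise marginals, and runs the Chow–Liu algorithm on the prediction. Each guess thus has its own tree, and allowing all guesses costs only a subexponential factor in size.

When the competitor is a classifier chain in a known label order, a simpler method does better (Theorem 1). In particular, it competes with every set $C=\{y\mid\langle a,y\rangle\ge t\}$ within a factor $\exp(\widetilde O(1+\sqrt{\log|C|}))$. Here we need no margin and no bound on $a$. These sets include Hamming balls and fixed inner/outer sets of the kind used in [5].

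**Related work and background.** Most guarantees on the size of conformal sets require a consistent estimate of the conditional distribution (e.g. [21]). Gao, Shan, Srinivas and Vijayaraghavan instead compete with a restricted family under an arbitrary distribution, first with unions of intervals [12] and then with Euclidean balls [13]. The latter is the closest earlier work. It finds, in polynomial time, an ellipsoid in $\mathbb R^d$ whose volume is within $\exp(\widetilde O(\sqrt d))$ of the best ball. We adopt their form of guarantee. To our knowledge, no such result was available for scores with an unknown interaction graph and feature-dependent weights.

Finite-sample results on learning trees [2, 3, 11] concern average log-loss or assume a correct model. With features, locally computed edge weights can select the wrong tree [4], and max-margin tree learning is NP-hard [17]. Robust and list-decodable estimation [6, 8] tolerate arbitrary outliers but impose conditions on the remaining data. We assume nothing about the distribution inside the competing set.

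Three of our ingredients come from earlier work.

- Our fitting procedure is the boosting argument of multicalibration [15], with tests that depend on the current prediction, as in [14, 23].
- Guessing a sample of coordinates to estimate a polynomial follows the exhaustive sampling of Arora, Karger and Karpinski [1]. It is also related to decorrelation by conditioning [18].
- Chechetka and Guestrin [7] run the Chow–Liu algorithm on marginals predicted from $x$. Our predictions also depend on a few of the labels.

**Notation.** Observations are i.i.d. from an arbitrary distribution $P$ on $\mathcal X\times\mathcal Y$, and $K\ge8$. Probabilities $P$ hold all fitted functions fixed, while $\mathbb P$ also averages over the data. We write $y_A$ for the restriction of $y$ to $A\subset[K]$, and $y^S=\prod_{k\in S}y_k$. Logarithms are natural, and $c$ denotes a numerical constant that may change between statements. Running times count real arithmetic operations, including logarithms and exponentials, and evaluations of dictionary functions.

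To *smooth* a distribution on $\{-1,1\}$ is to replace each probability $\mu$ by $(1-1/K)\mu+1/(2K)$. Smoothing the $K$ factors of a distribution on $\mathcal Y$ lowers each log-probability by at most $K\log\frac K{K-1}\le2$.

## 2 From scores to confidence sets

### 2.1 Finite sample validity and size

Call $q\ge0$ a *sub-probability* if $\sum_yq(y\mid x)\le1$ for all $x$. We calibrate such a score by the usual split method.

> **Algorithm 1: Split calibration.**
> **Input:** a fitted sub-probability $q$, a level $\alpha$, and $n$ new observations.
> 1. Let $\widehat t$ be the $\lceil(n+1)(1-\alpha)\rceil$-th smallest of the values $-\log q(Y_i\mid X_i)$, or $+\infty$ if this index exceeds $n$.
> 2. Return $\widehat C(x)=\{y\mid-\log q(y\mid x)\le\widehat t\,\}$.

**Proposition 1.** *Algorithm 1 satisfies $\mathbb P(Y\in\widehat C(X))\ge1-\alpha$. Suppose also that $P(-\log q(Y\mid X)\le h)\ge1-\alpha+\eta$ and $n\ge4/\eta$. Then, with probability at least $1-e^{-n\eta^2/2}$, we have $|\widehat C(x)|\le e^h$ for all $x$.*

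*Proof.* Validity follows from exchangeability of the $n+1$ scores [22]. The index in step 1 is at most $n(1-\alpha)+2\le n(1-\alpha+\eta/2)$. Hoeffding's inequality therefore gives $\widehat t\le h$ with the stated probability. A sub-probability has at most $e^h$ points of mass at least $e^{-h}$. ∎

### 2.2 Fitting predictions that pass a list of tests

Both of our methods call the following routine. The argument is standard [15], and we include it in Appendix A.1.

**Lemma 1.** *Let $(W,V)$ be a random pair with $V$ in a known closed convex set $\mathcal K\subset[-1,1]^D$. Let $g_1,\dots,g_J$ be tests, with $g_j(w,\tau)\in\mathbb R^D$ and $\|g_j(w,\tau)\|_2\le1$. For $\varepsilon,\delta\in(0,1)$, a sample of size $\mathrm{poly}(D,1/\varepsilon,\log (J/\delta))$ suffices to fit a $\mathcal K$-valued function $\tau$ such that, with probability at least $1-\delta$,*

$$\big|\mathbb E\langle g_j(W,\tau(W)),\,V-\tau(W)\rangle\big|\le\varepsilon\quad\text{for all }j.$$

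*Fitting $\tau$, and evaluating it at any $w$, take polynomially many arithmetic operations, test evaluations and approximate projections onto $\mathcal K$.*

Below, $\mathcal K$ is an interval or a full-dimensional polytope with polynomially many facets, so the projections take polynomial time.

## 3 Competing with classifier chains

We begin with competitors that respect a known order of the labels. For each $k$, fix a dictionary of functions $\chi_{k,1},\dots,\chi_{k,d}$ of $(x,y_1,\dots,y_{k-1})$ with values in $[-1,1]$, including the constant $1$. A *chain of norm $B$* [19] is a model

$$p(y\mid x)=\prod_{k=1}^K\frac1{1+\exp(-y_ku_k)},\qquad u_k=\sum_i\theta_{k,i}\,\chi_{k,i}(x,y_{<k}),\qquad\|\theta_k\|_1\le B.$$

Separate logistic regressions for the labels are one example. Smoothed Bayesian networks with at most $w$ parents per label, consistent with the order, are another. For these we take the indicators of all parent configurations as the dictionary, and $B=2^w\log 2K$.

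We predict $V_k=1\{Y_k=1\}$ by a function $\mu_k(x,y_{<k})\in[0,1]$, and use the following notation.

- The residual is $r_k=V_k-\mu_k$.
- The smoothed version of $\mu_k$ is $q_k$, and $v_k=\log\frac{q_k}{1-q_k}$.
- The log-loss of $q_k$ on $Y_k$ is $\ell_k$, and $L_k=\ell_1+\dots+\ell_k$, with $L_0=0$.
- The augmented dictionary is $\mathcal F_k=\{\chi_{k,1},\dots,\chi_{k,d},\,v_k/\log2K\}$. Its members are bounded by $1$.

The method makes the residuals nearly orthogonal, even after they are multiplied by dictionary functions. Their weighted sums then have small second moment, and so cannot be large on any sizeable part of the population.

> **Algorithm 2: A chain with orthogonal residuals.**
> **Input:** samples, dictionaries and $\delta$. Set $j_{\max}=\lceil\log_2(K\log2K)\rceil$.
> 1. For $k=1,\dots,K$, fit $\mu_k$ by Lemma 1 on fresh data, with $W=(X,Y_{<k})$, $V=V_k$, $\varepsilon=1/(4K^2)$ and failure probability $\delta/K$. Use the tests
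> $$1\{L_{k-1}\le2^j\}\,r_i\,F\,F',\qquad i<k,\quad F\in\mathcal F_i,\quad F'\in\mathcal F_k,\quad0\le j\le j_{\max},$$
> where $v_k$ is computed from the current prediction.
> 2. Return the distribution $q$ whose successive conditional probabilities are $q_1,\dots,q_K$.

**Theorem 1.** *Algorithm 2 takes time $\mathrm{poly}(K,d,\log(1/\delta))$, as does each evaluation of $q$. With probability at least $1-\delta$, the following holds for every $B\ge\log2K$, every chain $p$ of norm $B$, and all $h\ge0$ and $\eta\in(0,1)$:*

$$P\left(-\log p(Y\mid X)\le h\ \text{ and }\ \log\frac{p(Y\mid X)}{q(Y\mid X)}>\Gamma\right)\le\eta,\qquad\Gamma=14B\sqrt{\frac h\eta}+\frac{176B^2}\eta.\tag{3}$$

*Proof.* The running time follows from Lemma 1. Suppose that all $K$ fits succeed. Let $j=\min\{j_{\max},\lceil\log_2(h+\Gamma)\rceil\}$, and let $\kappa$ be the largest $k\le K$ with $L_{k-1}\le2^j$. Define

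$$f_k=u_k-v_k,\qquad U=\sum_{k\le\kappa}f_kr_k.$$

Each $f_k$ is a linear combination of members of $\mathcal F_k$ whose coefficients have $\ell_1$-norm at most $2B$.

We first bound $\mathbb EU^2$. Since $|V_k-q_k|\le\ell_k$ and $|\mu_k-q_k|\le1/(2K)$, we have $r_k^2\le\min\{1,\ell_k+1/(2K)\}$. Hence

$$\sum_{k\le\kappa}r_k^2\le L_{\kappa-1}+\tfrac32\le2^j+\tfrac32.$$

For $i<k$, the tests give $|\mathbb E[1\{k\le\kappa\}f_ir_if_kr_k]|\le4B^2\varepsilon$. There are fewer than $K^2$ cross terms, so

$$\mathbb EU^2\le4B^2\big(2^j+\tfrac32\big)+B^2\le11B^22^j\le22B^2(h+\Gamma).$$

Next, let $L_\kappa^p$ be the log-loss of $p$ on the first $\kappa$ labels. The function $\varphi(u)=\log(1+e^u)$ is convex and $\varphi'(v_k)=q_k$. Therefore

$$L_\kappa-L_\kappa^p=\sum_{k\le\kappa}\big[f_kV_k-\varphi(u_k)+\varphi(v_k)\big]\le\sum_{k\le\kappa}f_k(V_k-q_k)\le U+B.$$

On the event in (3), the left side exceeds $\Gamma$. This is immediate if $\kappa=K$. If $\kappa<K$, then $j<j_{\max}$, because $L_K\le K\log2K$. In that case $L_\kappa>2^j\ge h+\Gamma$, while $L_\kappa^p\le h$.

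The event thus implies $U>\Gamma-B\ge\Gamma/2$. By Markov's inequality, its probability is at most $88B^2(h+\Gamma)/\Gamma^2\le\eta$. ∎

Suppose some chain has a level set $\{y\mid p(y\mid x)\ge e^{-h}\}$ with coverage $1-\alpha+2\eta$. Proposition 1 then gives $|\widehat C(x)|\le e^{h+\Gamma}$. In general $e^h$ is only an upper bound on the size of the competing set. For additive scores that bound can be made nearly exact, as we prove in Appendix A.3.

**Lemma 2.** *Let $C=\{y\mid\langle a,y\rangle\ge t\}$ be nonempty, where $a\in\mathbb R^K$. There is a product distribution $p$ such that*

$$-\log p(y)\le\log|C|+c\big(\sqrt{\log|C|\log K}+\log K\big)\quad\text{for all }y\in C.$$

The smoothed version of this distribution is a chain of norm $\log2K$. Theorem 1 and Proposition 1 now give the following.

**Corollary 1.** *Let $C=\{y\mid\langle a,y\rangle\ge t\}$ satisfy $P(Y\in C)\ge1-\alpha+2\eta$, and let $n\ge4/\eta$. Algorithms 2 and 1 produce a valid set that, with probability at least $1-\delta-e^{-n\eta^2/2}$, satisfies*

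$$\sup_x|\widehat C(x)|\le|C|\exp\left(c\log K\sqrt{\frac{\log|C|}\eta}+\frac{c\log^2K}\eta\right).$$

## 4 The tree-structured setting

An unknown tree does not give a simple chain in a fixed order, because the conditional probability of a label involves a sum over all later labels. We need a different method.

Fix a dictionary $\psi_1,\dots,\psi_d:\mathcal X\to[-1,1]$ that includes the constant $1$. Let $\mathcal S$ be the class of scores

$$s(x,y)=\sum_{k=1}^K\big[a_k(x)y_k+a_k'(x)y_{\pi(k)}+\beta_k(x)y_ky_{\pi(k)}\big].\tag{4}$$

Here $\pi$ is the parent map of any rooted forest on $[K]$, and $a_k'=\beta_k=0$ at roots. The functions $a_k,a_k',\beta_k$ are linear combinations of the dictionary. For each $k$, their coefficients together have $\ell_1$-norm at most $1$, so each summand in (4) lies in $[-1,1]$.

If the dictionary contains the rescaled outputs of a bounded per-label predictor, then $\mathcal S$ contains both families of scores in [5, Sec. 3.3], up to scaling and an additive function of $x$. We write

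$$N_s(x,t)=|\{y\in\mathcal Y\mid s(x,y)\ge t\}|.$$

### 4.1 Building trees from predicted marginals

Let $\Phi(y)=(y^S)_{1\le|S|\le2}$, and let $e_S$ denote the corresponding standard basis vectors. Let $\mathcal K$ be the polytope of vectors $\tau=(\tau_S)$ such that

$$\tfrac14\big(1+u\tau_k+v\tau_l+uv\tau_{kl}\big)\ge0\qquad\text{for all }k\ne l\text{ and }u,v\in\{-1,1\}.$$

This polytope contains every $\Phi(y)$. Each $\tau\in\mathcal K$ specifies a distribution for every pair of labels, and these distributions agree on single labels. Define

$$H(\tau)=\min_\pi\sum_{k=1}^KH_\tau(Y_k\mid Y_{\pi(k)}).$$

The minimum is over rooted forests, with unconditional entropies at the roots. A maximum-weight spanning tree for the pairwise mutual informations attains it [9].

Let $p_\tau$ be the distribution on a minimizing forest whose factors are the smoothed conditional distributions under $\tau$. We break ties by a fixed rule and use uniform factors at parent values of probability zero. We may write

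$$-\log p_\tau(y)=\lambda_0(\tau)+\langle\lambda(\tau),\Phi(y)\rangle,$$

where

$$\lambda_0(\tau)+\langle\lambda(\tau),\tau\rangle\le H(\tau)+2\qquad\text{and}\qquad\|\lambda(\tau)\|_1\le2K\log2K.\tag{5}$$

The first inequality accounts for smoothing. For the second, each log-factor is a function of two signs that is bounded by $\log2K$. By Parseval's identity, its three nonconstant coefficients have $\ell_1$-norm at most $\sqrt3\log2K$.

### 4.2 A method that competes with every tree

Set $\Delta_0=K^{5/6}\eta^{-1/3}$. If $\Delta_0\ge K$, the uniform distribution already satisfies (2), and we return it. Assume from now on that $\Delta_0<K$, which means $1/\eta<\sqrt K$.

We draw the labels to be guessed from a small family of subsets. Identify $[K]$ with a subset of a prime field $\mathbb F$ with $K\le|\mathbb F|\le2K$, and fix $F_0\subset\mathbb F$ of size $\lceil|\mathbb F|\Delta_0/K\rceil$. Let $\Omega$ be the set of polynomials of degree at most $3$ over $\mathbb F$, and put

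$$A_\omega=\{k\in[K]\mid\omega(k)\in F_0\}.$$

For uniform $\omega\in\Omega$, the events $\{k\in A_\omega\}$ are $4$-wise independent. Each has probability $\sigma=|F_0|/|\mathbb F|\in[\Delta_0/K,\,2\Delta_0/K]$.

The method maintains a code length $\Lambda_r(x,y)$. In each round it predicts $\Phi(Y)$ from $X$, the labels in $A_\omega$, and the integer part of the current code length. It then lets every label vector use any of the new trees that shortens its code.

> **Algorithm 3: Chow–Liu trees from guessed labels.**
> **Input:** samples, a dictionary, $\eta$ and $\delta$. Set $\Lambda_1\equiv K\log2$, $R=\lceil8K/\eta\rceil$ and $\varepsilon=\min\{\sigma^2/(4K^2),\ \eta/(16K\log2K)\}$.
>
> **For** $r=1,\dots,R$:
> 1. Give each fresh observation an independent uniform $\omega\in\Omega$, and set $b=\lfloor\Lambda_r(X,Y)\rfloor$ and $W=(X,\omega,Y_{A_\omega},b)$.
> 2. Fit $\tau_r(W)\in\mathcal K$ to $V=\Phi(Y)$ by Lemma 1, with accuracy $\varepsilon$ and failure probability $\delta/R$. For all $i,j\in[d]$ and all sets $S,S'$ of one or two labels, use the tests
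> $$\psi_i(x)\psi_j(x)\,y^{S'}1\{S'\subset A_\omega\}\,e_S\qquad\text{and}\qquad\psi_i(x)\psi_j(x)\,\tau_{S'}\,e_S.\tag{6}$$
> Also use the test
> $$1\{|A_\omega|\log2+H(\tau)\le b-4\}\;\frac{\lambda(\tau)}{2K\log2K}.\tag{7}$$
> 3. For every $\omega\in\Omega$ and $b\in\{0,\dots,K\}$, define
> $$L_{r,\omega,b}(x,y)=|A_\omega|\log2-\log p_{\tau_r(x,\omega,y_{A_\omega},b)}(y),$$
> and set $\Lambda_{r+1}=\min\{\Lambda_r,\ \min_{\omega,b}L_{r,\omega,b}\}$.
>
> **Return** $q(y\mid x)=\exp(-\Lambda_{R+1}(x,y))/M$, where $M=1+R|\Omega|(K+1)$.

For each value of $y_{A_\omega}$, the corresponding tree distribution has total mass one. Hence $\sum_y\exp(-L_{r,\omega,b}(x,y))\le1$, and $q$ is a sub-probability.

The function $\tau_r$ receives $b$ as an argument and does not itself evaluate $\Lambda_r$. Evaluating $q$ therefore involves no recursion across rounds. It takes at most $M=\mathrm{poly}(K)$ evaluations of the predictors, each followed by a spanning tree computation.

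**Theorem 2.** *Let $P$ be arbitrary and $\eta,\delta\in(0,1)$. Algorithm 3 uses $\mathrm{poly}(K,\log(d/\delta))$ observations. It takes time $\mathrm{poly}(K,d,\log(1/\delta))$, as does each evaluation of $q$. With probability at least $1-\delta$, simultaneously for all $s\in\mathcal S$,*

$$P\Big(-\log q(Y\mid X)\le\log N_s\big(X,\,s(X,Y)-\Delta\big)+\Delta\Big)\ge1-\eta,\qquad\Delta=cK^{5/6}\eta^{-1/3}.$$

We give the proof in Appendix A.2. It has three parts.

1. Test (7) ensures that the code improves whenever it is often longer than the predicted entropy. In some round this must become rare.
2. Tests (6) ensure that the predicted marginals nearly determine the score of any tree, once we fix at most $\sqrt K$ separating labels.
3. Fixing those labels breaks the tree into small independent pieces. A large predicted entropy then yields many label vectors that score almost as highly as $Y$.

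### 4.3 Consequences for confidence sets

The first consequence answers the question in the introduction.

**Corollary 2.** *Let $s\in\mathcal S$, and let $t:\mathcal X\to\mathbb R$ be any measurable function with $P(s(X,Y)\ge t(X))\ge1-\alpha+2\eta$. Let $n\ge4/\eta$. Algorithms 3 and 1 produce a valid set that, with probability at least $1-\delta-e^{-n\eta^2/2}$, satisfies*

$$\sup_x|\widehat C(x)|\le e^\Delta\sup_xN_s(x,t(x)-\Delta).$$

*Proof.* If $s(X,Y)\ge t(X)$, then $N_s(X,s(X,Y)-\Delta)\le N_s(X,t(X)-\Delta)$. Combine Theorem 2 with Proposition 1. ∎

The comparison also holds for individual $x$. Let $t_\alpha(x)$ be the conditional $(1-\alpha)$-quantile of $-\log q(Y\mid X)$ given $X=x$, and define

$$C_\alpha(x)=\{y\mid-\log q(y\mid x)\le t_\alpha(x)\}.$$

This is the conditionally valid set that quantile-based conformal methods [5, 20] aim to estimate.

**Corollary 3.** *Assume the conclusion of Theorem 2. Let $s\in\mathcal S$ and $t$ satisfy $P(s(X,Y)\ge t(X)\mid X)\ge1-\alpha+\sqrt\eta$ almost surely. Then*

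$$|C_\alpha(x)|\le e^\Delta N_s(x,t(x)-\Delta)$$

*for all $x$ outside a set of probability at most $\sqrt\eta$.*

*Proof.* By Markov's inequality, outside such a set the event in Theorem 2 has conditional probability at least $1-\sqrt\eta$. For these $x$, we have $t_\alpha(x)\le\log N_s(x,t(x)-\Delta)+\Delta$. ∎

For normalized competitors the margin disappears, and we obtain the promised analogue of (1).

**Corollary 4.** *Assume the conclusion of Theorem 2. If $p(y\mid x)\propto\exp(Bs(x,y))$ with $s\in\mathcal S$ and $B\ge0$, then*

$$P\left(\log\frac{p(Y\mid X)}{q(Y\mid X)}>(B+1)\Delta\right)\le\eta.$$

*For every tree-structured distribution $p$ on $\mathcal Y$, with no restriction on its parameters, the same bound holds with $c\Delta\log K$ in place of $(B+1)\Delta$.*

*Proof.* For the first claim, use $N_s(x,t)\,e^{Bt}\le\sum_ye^{Bs(x,y)}$. For the second, smooth the factors of $p$. By the calculation following (5), the result has the required form with $B=2\log2K$. ∎

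Because Theorem 2 holds for all scores at once, we may choose a different competitor for each subpopulation. Conditionally on any event of probability $\gamma$, inequality (2) fails with probability at most $\eta/\gamma$. The event may depend on $X$, on $Y$, or on unobserved variables. Likewise, replacing $\eta$ by $\eta/J$ in Algorithm 3 extends Corollary 2 to unions of $J$ sets, each with its own tree. This multiplies $\Delta$ by $J^{1/3}$.

## 5 Conclusions

Conformal methods give validity without a model. For tree-structured multilabel sets, the exponential growth rate of the size can also be matched without one, in polynomial time, up to a vanishing margin per label and a small slack in coverage.

Several questions remain. We do not know whether the exponent $5/6$ is necessary. For an unknown tree our bound is additive, so it says little when the best set has size $\exp(o(K^{5/6}))$; a relative bound like that of Theorem 1 would cover this case. Our sets come with an efficient membership test, but we do not compute their inner and outer label sets. Finally, the polynomials in our running times have high degree, and we have not evaluated the methods empirically.

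## A Technical proofs

### A.1 Proof of Lemma 1

Start from a constant $\tau\in\mathcal K$, and run at most $\lceil32D/\varepsilon^2\rceil+1$ iterations. In each, estimate the $J$ expectations in the lemma on a fresh sample. The summands are bounded by $2\sqrt D$. By Hoeffding's inequality [16], samples of size $cD\varepsilon^{-2}\log(2JD/(\varepsilon\delta))$ make all estimates in all iterations accurate to $\varepsilon/4$, with probability at least $1-\delta$. We work on this event.

If every estimate has magnitude at most $3\varepsilon/4$, stop; the conclusion then holds. Otherwise we have found a signed test $g=\pm g_j$ whose expectation is at least $\varepsilon/2$. Replace $\tau(w)$ by the Euclidean projection of $\tau(w)+\frac\varepsilon2g(w,\tau(w))$ onto $\mathcal K$.

Since $V\in\mathcal K$, projection does not increase the distance to $V$. The update thus lowers $\mathbb E\|V-\tau(W)\|_2^2$ by at least $\varepsilon^2/2-\varepsilon^2/4=\varepsilon^2/4$. If we use instead a deterministically chosen point of $\mathcal K$ within $\varepsilon^2/(40\sqrt D)$ of the projection, the decrease is still at least $\varepsilon^2/8$.

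The initial value is at most $4D$, so the procedure stops within the allowed number of iterations. To evaluate $\tau(w)$, replay the updates in order. ∎

### A.2 Proof of Theorem 2

The resource bounds follow from Lemma 1, because $R$, $|\Omega|$ and $1/\varepsilon$ are polynomial in $K$. Suppose that all $R$ fits succeed. Probabilities and expectations in this section are over $(X,Y)\sim P$ and an independent uniform $\omega$. We write $A=A_\omega$.

We use three lemmas, whose proofs follow the main argument. The first compares the final code length with the predicted entropy.

**Lemma 3.** *There is a round $r$ such that, for $\tau=\tau_r(W)$ and with probability at least $1-\eta/8$,*

$$\Lambda_{R+1}(X,Y)\le|A|\log2+H(\tau)+5.$$

Fix this round, which does not depend on $s$. For a function $f(x,y)=\sum_{1\le|S|\le2}\theta_S(x)y^S$, write $\widehat f=\sum_S\theta_S(X)\tau_S$ for its predicted value.

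**Lemma 4.** *Suppose that $\theta_S=\sum_i\theta_{S,i}\psi_i$ and $\sum_{S,i}|\theta_{S,i}|\le K$. Then*

$$\mathbb E\big(f(X,Y)-\widehat f\,\big)^2\le1+\mathbb E\sum_{S\cap S'\ne\emptyset}|\theta_S(X)\theta_{S'}(X)|\,\sigma^{-|S\cap S'|}.$$

Now fix $s\in\mathcal S$, and let $m=\lceil\sqrt K\rceil$. In the forest of $s$, repeatedly take a deepest node whose current subtree has more than $m$ nodes, add that node to a set $Z$, and delete its subtree. Each step deletes more than $m$ nodes, so $|Z|\le\sqrt K$. Removing only $Z$ from the original forest leaves components of sizes $m_i\le m$, which we call *pieces*. In particular, $\sum_im_i^2\le Km$.

For $z\in\{-1,1\}^Z$, let $s^z$ be the sum of the terms in (4) with $k\notin Z$, after substituting $z$ for $y_Z$. Then

$$|s(x,y)-s^z(x,y)|\le|Z|\quad\text{whenever }y_Z=z.\tag{8}$$

We may decompose

$$s^z(x,y)=f_0(x,y)+\sum_{j\in Z}z_j\big(f_j(x,y)+\nu_j(x)\big).$$

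Here $f_0$ collects the monomials that do not involve $Z$, and

$$f_j(x,y)=\sum_{k\notin Z:\,\pi(k)=j}\beta_k(x)y_k,\qquad\nu_j(x)=\sum_{k\notin Z:\,\pi(k)=j}a_k'(x).$$

Define the total prediction error

$$\mathcal E=|f_0(X,Y)-\widehat f_0|+\sum_{j\in Z}|f_j(X,Y)-\widehat f_j|.$$

**Lemma 5.** *For every outcome,*

$$H(\tau)\le\log N_s\big(X,\ s(X,Y)-\mathcal E-2|Z|-2\sqrt{Km}\big)+|Z|+5\sqrt{Km}+1.$$

It remains to bound $\mathcal E$ and $|A|$. Each monomial of $f_0$ lies within one piece, and the coefficients in piece $i$ have total magnitude at most $m_i$. In Lemma 4, the pairs with $|S\cap S'|=1$ therefore contribute at most $Km/\sigma$. The pairs with $|S\cap S'|=2$ consist of a single edge taken twice, and contribute at most $K/\sigma^2$. Since $\sigma\ge K^{-1/2}$ and $m\le2\sqrt K$,

$$\mathbb E(f_0-\widehat f_0)^2\le1+\frac{Km}\sigma+\frac K{\sigma^2}\le\frac{4K^{3/2}}\sigma.$$

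The function $f_j$ is linear in $n_j$ distinct labels, where $\sum_jn_j\le K$. Lemma 4 gives $\mathbb E(f_j-\widehat f_j)^2\le1+n_j/\sigma$. By the Minkowski and Cauchy–Schwarz inequalities,

$$(\mathbb E\,\mathcal E^2)^{1/2}\le\frac{2K^{3/4}}{\sqrt\sigma}+\sqrt{|Z|\Big(|Z|+\frac K\sigma\Big)}\le\frac{4K^{3/4}}{\sqrt\sigma}.$$

Markov's inequality and $\sigma\ge\Delta_0/K$ now show that, with probability at least $1-\eta/4$,

$$\mathcal E\le\frac{8K^{3/4}}{\sqrt{\sigma\eta}}\le8\Delta_0.$$

The mean and variance of $|A|$ are both at most $2\Delta_0$, and $1/\eta<\sqrt K\le\Delta_0$. By Chebyshev's inequality, with probability at least $1-\eta/4$,

$$|A|\le2\Delta_0+\sqrt{8\Delta_0/\eta}\le5\Delta_0.$$

Finally, $|Z|\le\Delta_0$, $\sqrt{Km}\le\sqrt2\,\Delta_0$ and $\log M\le c\log K$. Combining these bounds with Lemmas 3 and 5, we find that with probability at least $1-\eta$,

$$-\log q(Y\mid X)=\Lambda_{R+1}(X,Y)+\log M\le\log N_s\big(X,\,s(X,Y)-13\Delta_0\big)+c\Delta_0.$$

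This event does not involve $\omega$, which proves the theorem. ∎

#### A.2.1 Proof of Lemma 3

In round $r$, let $G_r$ be the event in the indicator of (7). Let $L=L_{r,\omega,b}(X,Y)$, with $b=\lfloor\Lambda_r(X,Y)\rfloor$. By (5), on $G_r$ we have

$$L\le|A|\log2+H(\tau)+2+\langle\lambda(\tau),\Phi(Y)-\tau\rangle\le\Lambda_r-2+\langle\lambda(\tau),\Phi(Y)-\tau\rangle.$$

Test (7) and the choice of $\varepsilon$ give $|\mathbb E[1_{G_r}\langle\lambda(\tau),\Phi(Y)-\tau\rangle]|\le\eta/8$. Using $\Lambda_{r+1}\le L$ on $G_r$ and $\Lambda_{r+1}\le\Lambda_r$ elsewhere, we obtain

$$\mathbb E\Lambda_{r+1}\le\mathbb E\Lambda_r-2P(G_r)+\eta/8.$$

All code lengths lie in $[0,K]$. Summing over the rounds, we find some $r$ with $2P(G_r)\le\eta/8+K/R\le\eta/4$. Outside $G_r$,

$$\Lambda_{R+1}\le\Lambda_r<b+1<|A|\log2+H(\tau)+5.\qquad∎$$

#### A.2.2 Proof of Lemma 4

Consider the estimate of $f$ from the guessed labels,

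$$\widetilde f=\sum_S\theta_S(X)\,Y^S\,\sigma^{-|S|}\,1\{S\subset A\}.$$

Conditionally on $(X,Y)$, it is unbiased for $f$. By $4$-wise independence, the weights $\sigma^{-|S|}1\{S\subset A\}$ for $S$ and $S'$ have covariance $\sigma^{-|S\cap S'|}-1$. Thus $\mathbb E(f-\widetilde f)^2$ is at most the expected sum in the lemma.

Expand both factors of $(f-\widehat f)(\widetilde f-\widehat f)$ in the dictionary. Each resulting term is controlled by one of the tests (6), so

$$\mathbb E\big[(f-\widehat f)(\widetilde f-\widehat f)\big]\le K^2(\sigma^{-2}+1)\,\varepsilon\le\tfrac12.$$

Consequently,

$$\mathbb E(f-\widehat f)^2\le\mathbb E\big[(f-\widehat f)(f-\widetilde f)\big]+\tfrac12\le\tfrac12\mathbb E(f-\widehat f)^2+\tfrac12\mathbb E(f-\widetilde f)^2+\tfrac12.$$

Rearranging gives the claim. ∎

#### A.2.3 Proof of Lemma 5

Fix the outcome, and set $z=Y_Z$. On each piece $i$, let $Q_i$ be the tree distribution with the vertex and edge marginals that $\tau$ specifies. It exists because $\tau\in\mathcal K$. Let $Q=\prod_iQ_i$, and write $H(Q)$ for its entropy. The pieces, together with the nodes of $Z$ as isolated roots, form a forest on $[K]$. Hence

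$$H(\tau)\le H(Q)+|Z|.\tag{9}$$

Draw $Y'\sim Q$. The functions $f_0$ and $f_j$ involve only vertices and edges of the pieces, so their expectations under $Q$ are $\widehat f_0$ and $\widehat f_j$. By (8),

$$\mathbb E_Q\,s^z(X,Y')\ge s(X,Y)-|Z|-\mathcal E.$$

The contributions of the pieces to $s^z(X,Y')$ are independent, and that of piece $i$ is bounded by $m_i$. The variance of $s^z(X,Y')$ is therefore at most $Km$.

Next, $Q_i$ has at most $2^{m_i}$ atoms, so $Q_i(-\log Q_i>m_i\log2+u)\le e^{-u}$ for $u\ge0$. It follows that

$$\mathbb E_{Q_i}(\log Q_i)^2\le(m_i\log2+\sqrt2)^2\le5m_i^2.$$

The variance of $\log Q(Y')$ is therefore at most $5Km$.

By Chebyshev's inequality, the vectors $y'$ satisfying both

$$s^z(X,y')\ge s(X,Y)-|Z|-\mathcal E-2\sqrt{Km}\qquad\text{and}\qquad Q(y')\le e^{-H(Q)+5\sqrt{Km}}$$

have total $Q$-probability at least $1-\frac14-\frac15>\frac12$. There are thus at least $\frac12e^{H(Q)-5\sqrt{Km}}$ of them.

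Complete each such vector by $z$. By (8), the resulting label vectors have score at least $s(X,Y)-\mathcal E-2|Z|-2\sqrt{Km}$. Taking logarithms and applying (9) proves the lemma. ∎

### A.3 Proof of Lemma 2

If $t=\max_y\langle a,y\rangle$, then $C$ is a subcube, and we take $p$ to be uniform on it. Otherwise, consider the product distributions $p_\rho(y)\propto e^{\rho\langle a,y\rangle}$ for $\rho\ge0$. Let $H_\rho$ and $v_\rho$ be the mean and standard deviation of $-\log p_\rho(Y)$ under $p_\rho$. The continuous function

$$\rho\mapsto\rho\big(\mathbb E_\rho\langle a,Y\rangle-t\big)-2v_\rho-1$$

equals $-1$ at zero. It tends to $+\infty$, since $v_\rho$ is bounded and $\mathbb E_\rho\langle a,Y\rangle\to\max_y\langle a,y\rangle>t$. Fix a root $\rho>0$ and drop the subscripts. Then

$$C=\{y\mid-\log p(y)\le H+2v+1\}.$$

By Chebyshev's inequality, the set $\{y:|\log p(y)+H|\le2v\}$ has probability at least $3/4$. This set lies in $C$, so $\log|C|\ge H-2v-1$.

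A coordinate whose less likely value has probability $\epsilon$ contributes at most $\epsilon\log^2(1/\epsilon)$ to $v^2$. If $\epsilon\ge1/K$, this is at most $\log K$ times the entropy of that coordinate. Otherwise it is at most $K^{-1}\log^2K$, because $\epsilon\log^2(1/\epsilon)$ increases on $(0,e^{-2})$ and $K\ge8$. Hence

$$v^2\le H\log K+\log^2K\le(\log|C|+2v+1)\log K+\log^2K,$$

which gives $v\le c\big(\sqrt{\log|C|\log K}+\log K\big)$. Every $y\in C$ satisfies $-\log p(y)\le\log|C|+4v+2$, and the lemma follows. ∎
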